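# Polynomial-Size String Extension Classes Closed under Inverse Nonerasing Morphisms Are Subregular

Claude

*Autonomous unpublished manuscript*

## Abstract

A string extension learner may extract arbitrary features from strings, so every language is learned by some such learner. This paper shows that two natural requirements remove almost all of this freedom. Suppose a family of languages is closed under inverse nonerasing morphisms and has string extension grammars of size polynomial in the size of the alphabet. Then each of its languages is defined by forbidding finitely many generalized subsequences, with word boundaries marked. Neither regularity nor computability is assumed. Conversely, every generalized subsequence language belongs to such a family. A family with the same closure property that contains any other multiple context-free language needs grammars of exponential size.

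## 1 Introduction

One explanation for the formal simplicity of phonological patterns is that only simple patterns are easy to learn. Heinz (2010) gave many subregular classes a common learner, which identifies them in the limit from positive data (Gold, 1967). A function $f$ sends each string to a finite set of features. The learner collects the features it observes and accepts the strings that have no others. Among Heinz's examples was a new class, the generalized subsequence languages, which includes the Strictly Local (SL) and Strictly Piecewise (SP) languages.

The framework alone excludes no language. If $f(w)$ is empty exactly when $w\in L$, then the empty grammar generates $L$. Heinz asked which properties of $f$ guarantee regularity. He also conjectured that morphological and syntactic patterns generally resist this kind of learning, and he expressed the same doubt about stress.

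Later work recast the learners in terms of lattices (Heinz et al., 2012) and enriched their representations (Chandlee et al., 2019). Hayashi and Kamigaito (2025) studied linear separability under the standard subregular features. Closest in aim are Lambert et al. (2021), who derive typological tendencies by comparing the costs of particular learners. To my knowledge, no earlier work determines what can be learned cheaply when *every* function $f$ is allowed.

This paper does so under two requirements. First, grammars must have size polynomial in the size of the alphabet, as $k$-gram tables do. Second, the learner must not depend on how a pattern is spelled. It is not told which symbols play which roles, and one symbol may fill two consecutive roles, as an affricate, a geminate or a heavy syllable does. Formally, the family of languages must be closed under inverse nonerasing morphisms. The SL, SP, Locally Testable and Piecewise Testable languages all have this property.

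The main result is that the languages occurring in families that meet both requirements are exactly the generalized subsequence languages, with word boundaries marked. Under these requirements, then, subregularity is a consequence of learnability. Among multiple context-free patterns, which cover the standard mildly context-sensitive formalisms, every other pattern has exponential cost. This proves a quantitative form of Heinz's conjecture. All the lower bounds concern string extension learners only.

The nearest mathematical precedents are in logic. Existential sentences gain nothing from arbitrary numerical predicates, beyond the regular ones, if the language is assumed to be regular (Straubing, 1994) or to have a neutral letter (Barrington et al., 2005). Neither assumption is available here, and the central task is to derive regularity.

§2 fixes notation and quotes four known facts. §3 defines grammar size and states the main theorem. §4 proves two lower bounds, and §5 shows that the patterns escaping them are subregular. §6 gives examples, and §7 lists open questions.

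## 2 Preliminaries

Alphabets are finite and nonempty, $\lambda$ is the empty string, and $[m]=\{1,\dots,m\}$. A *factor* is a contiguous substring. A morphism is *nonerasing* if it sends no symbol to $\lambda$. The *residuals* of a language $K$ are the sets $\{w: uw\in K\}$. A language is regular iff it has finitely many residuals.

A *string extension function* is any function $f:\Sigma^*\to\mathcal P_{fin}(A)$, where $A$ is any set. A *grammar* is a finite set $G\subseteq A$, and
$$L_f(G)=\{w: f(w)\subseteq G\}.$$
The learner for $f$ outputs the union of the sets $f(w)$ over the strings seen so far. It identifies $L_f(G)$ in the limit (Heinz, 2010) and changes its hypothesis at most $|G|$ times.

**Definition 1** Let $\rtimes,\ltimes$ be boundary symbols. A *generalized subsequence* of $w$ is a tuple $(x_1,\dots,x_j)$ of nonempty strings such that
$$\rtimes w\ltimes=u_0x_1u_1\cdots x_ju_j$$
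for some $u_0,\dots,u_j$. Its *length* is $\sum_i|x_i|$. Let $gs_k(w)$ be the set of generalized subsequences of $w$ of length at most $k$. The languages $L_{gs_k}(G)$ form the class $\mathrm{GS}_k$, and $\mathrm{GS}=\bigcup_k \mathrm{GS}_k$.

A GS language thus forbids finitely many generalized subsequences. The function $gs_k$ runs finitely many of Heinz's functions $f_{\vec v}$ in parallel on the string with boundaries.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*.

**Fact 1** (Erdős and Rado, 1960) Any family of more than $\ell!\,(r-1)^\ell$ sets of size $\ell$ contains a sunflower with $r$ members.

**Fact 2** (Kaibel and Weltge, 2015) Let $\mathcal R$ be a set of pairs $(X,Y)$ of disjoint subsets of $[m]$. If $|X\cap Y'|\ne1$ for all $(X,Y),(X',Y')\in\mathcal R$, then $|\mathcal R|\le2^m$.

**Fact 3** (see de Luca and Varricchio, 1999) Every infinite factor-closed language contains all finite factors of some *uniformly recurrent* right-infinite word $\xi$. This means that for each $c$ there is an $R(c)\ge c$ such that each factor of $\xi$ of length $R(c)$ contains every factor of $\xi$ of length at most $c$.

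**Fact 4** (Pin and Weil, 1997) A regular language $Z\subseteq\Gamma^+$ is a finite union of languages $u_0\Gamma^*u_1\cdots\Gamma^*u_j$ iff the following holds. For all $u,v\in\Gamma^*$ and $e,x\in\Gamma^+$, with $e$ syntactically congruent to $ee$, if $uev\in Z$ then $uexev\in Z$.

## 3 Patterns and Grammar Size

A *pattern* is any language $K\subseteq\Gamma^*$. The elements of $\Gamma$ are *roles*. A *chunk* is a string of one or two roles. Regard the set $\Delta$ of chunks as a new alphabet, let $\theta:\Delta^*\to\Gamma^*$ concatenate chunks, and put $\hat K=\theta^{-1}(K)$.

**Definition 2** A *labeling* of $\Sigma$ is a map $h:\Sigma\to\Delta$, extended to strings symbol by symbol. It determines the *instance*
$$K_h=\{w\in\Sigma^*: h(w)\in\hat K\}.$$
The *grammar size* $s_K(n)$ is the least $s$ such that, for $|\Sigma|=n$, a single string extension function $f$ gives every instance a grammar $G_h$ with $K_h=L_f(G_h)$ and $|G_h|\le s$.

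The function $f$ may depend on $K$ and $n$ in any way. It need not be computable, its feature set may be infinite, and it may define further languages.

One always has $s_K(n)\le|\Delta|^n$. To see this, let $f(w)=\{h:w\notin K_h\}$, and let $G_h$ consist of all labelings except $h$.

Small grammars are necessary for string extension learning in polynomial time and data (cf. de la Higuera, 1997). Indeed, suppose $f(w)$ can be listed in time polynomial in $n$ and $|w|$, and each instance is learned from a sample of total length polynomial in $n$. Then $s_K$ is polynomially bounded.

**Lemma 1** $\mathrm{GS}_k$ is closed under inverse nonerasing morphisms. Over $n$ symbols, its languages have $gs_k$-grammars of size $O(n^k)$.

**Proof:** There are $O(n^k)$ tuples of length at most $k$, which gives the bound.

Let $K=L_{gs_k}(G)$, and let $\mu$ be a nonerasing morphism, extended to fix the boundaries. If $\mu(w)\notin K$, some $x\in gs_k(\mu(w))$ lies outside $G$. Fix an occurrence of $x$. At most $k$ positions of $\rtimes w\ltimes$ have images that meet it. The maximal runs of these positions form a tuple $x'\in gs_k(w)$.

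Since $\mu$ is nonerasing, each piece of $x$ lies in the image of a single run. So $\mu(w')\notin K$ for every $w'$ containing $x'$. Forbidding all such tuples $x'$ defines $\mu^{-1}(K)$. □

**Theorem 1** Let $K$ be any language over a finite alphabet.

1. If $K\in\mathrm{GS}$, then $s_K(n)$ is $O(1)$ or is $\Theta(n^k)$ for some integer $k\ge1$.
2. If $K\notin\mathrm{GS}$, then $s_K(n)=\Omega(n^k)$ for every $k$.
3. If $K\notin\mathrm{GS}$ and $K$ is multiple context-free, then $s_K(n)=2^{\Theta(n)}$.

The implied constants depend on $K$ and $k$. The proof occupies §§4–5.

## 4 Two Lower Bounds

The bounds in this section use one-sided forms of certificate complexity and block sensitivity (see Nisan, 1991).

### 4.1 Width

**Definition 3** A set $P$ of positions of $z\in\Delta^*\setminus\hat K$ is a *certificate* if no string of $\hat K$ of length $|z|$ agrees with $z$ on $P$. The *width* of $K$ is the least $k$ such that every $z\notin\hat K$ has a certificate of size at most $k$. It is infinite if there is no such $k$.

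The next theorem is a lifting theorem of the kind studied in communication complexity (Göös et al., 2016), where sunflowers have also been used (Lovett et al., 2022). The version here gives the exact exponent.

**Theorem 2** If $K$ has width at most $k$, then $s_K(n)=O(n^k)$. If $K$ has width at least $k\ge1$, then $s_K(n)=\Omega(n^k)$.

**Proof:** For the upper bound, let the features be the $O(n^k)$ partial labelings defined on at most $k$ symbols. Put $\alpha$ in $f(w)$ iff $w\notin K_h$ for every $h$ extending $\alpha$. Let $G_h$ consist of the features that $h$ does not extend.

If $w\in K_h$, then $f(w)\subseteq G_h$. If $w\notin K_h$, take a certificate of $h(w)$ of size at most $k$, and restrict $h$ to the symbols of $w$ at those positions. The restriction lies in $f(w)\setminus G_h$.

For the lower bound, choose $z\notin\hat K$ with no certificate of size less than $k$. Let $\ell=|z|$, so that $\ell\ge k$. Take disjoint subalphabets $\Sigma_1,\dots,\Sigma_\ell$ of size $m=\lfloor n/\ell\rfloor$, and let $W=\Sigma_1\cdots\Sigma_\ell$. Identify each string of $W$ with its set of $\ell$ symbols. Suppose $f$ gives every instance a grammar of size at most $s$.

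The empty set is not a certificate, so $\hat K$ has a string of length $\ell$. A labeling that sends each $\Sigma_i$ to the $i$th chunk of this string has an instance containing $W$. Hence the strings of $W$ have at most $s$ features in all.

For $w\in W$ and $a\in f(w)$, let $\pi_a(w)$ be the probability that $a\notin G_h$, where $h$ is uniform among the labelings with $h(w)=z$. All of these labelings exclude $w$, so
$$\sum_{a\in f(w)}\pi_a(w)\ge1. \tag{1}$$

Fix $a$, and let $W_a=\{w\in W:a\in f(w)\}$. For $w\in W_a$, let $p(w)$ be the largest number of other members of $W_a$ that form with $w$ a sunflower whose kernel has size less than $k$. Put $p(w)=0$ if there are none.

Consider such a sunflower. The positions of its kernel are not a certificate, so some $y\in\hat K$ of length $\ell$ agrees with $z$ there. Each other member $w'$ satisfies $h(w')=y$ with probability at least $\delta=|\Delta|^{-\ell}$. These events are independent, since the members are disjoint outside the kernel. Any one of them forces $a\in G_h$. Therefore
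$$\pi_a(w)\le(1-\delta)^{p(w)}.$$

Among the strings with $p(w)=p$, take a maximal family with pairwise intersections of size less than $k$. It has no sunflower with $p+2$ members, so by Fact 1 it has at most $\ell!\,(p+1)^\ell$ members. By maximality, each string with $p(w)=p$ shares $k$ symbols with a member. Each member shares $k$ symbols with at most $2^\ell m^{\ell-k}$ strings of $W$. Thus
$$\sum_{w\in W_a}\pi_a(w)\le 2^\ell\,\ell!\;m^{\ell-k}\sum_{p\ge0}(p+1)^\ell(1-\delta)^p=C\,m^{\ell-k},$$
where $C$ does not depend on $n$. Summing (1) over $W$ gives $m^\ell\le sCm^{\ell-k}$. □

### 4.2 Stability

An *$m$-fan* consists of a string $z\notin\hat K$ and strings $y_1,\dots,y_m\in\hat K$ of length $|z|$ that differ from $z$ on pairwise disjoint sets of positions.

**Lemma 2** If there is an $m$-fan for every $m$, then $s_K(n)=2^{\Theta(n)}$.

**Proof:** Only the lower bound is needed. Take the largest $m$ with $|\Delta|+m|\Delta|^2\le n$, and fix an $m$-fan. Let $\Sigma$ include $\Delta$ and $[m]\times\Delta\times\Delta$.

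For $X\subseteq[m]$, form $w_X$ from $z$ as follows. Whenever $i\in X$ and some position has $c$ in $z$ but $c'\ne c$ in $y_i$, write $(i,c,c')$ there. For $Y\subseteq[m]$, let $h_Y$ fix $\Delta$ and send $(i,c,c')$ to $c'$ if $i\in Y$ and to $c$ otherwise. Then $h_Y(w_X)=z$ if $X\cap Y=\emptyset$, and $h_Y(w_X)=y_i$ if $X\cap Y=\{i\}$.

Let $G_Y$ be the grammar for $h_Y$, of size at most $s$. For a feature $a$, let $\mathcal R_a$ consist of the disjoint pairs $(X,Y)$ with $a\in f(w_X)\setminus G_Y$. If $(X,Y),(X',Y')\in\mathcal R_a$, then $G_{Y'}$ excludes $w_X$, so $|X\cap Y'|\ne1$. By Fact 2, $|\mathcal R_a|\le2^m$.

If $i\in X$, then $f(w_X)\subseteq G_{\{i\}}$. So the $3^m-2^m$ disjoint pairs with $X\neq\emptyset$ are covered by the sets $\mathcal R_a$ with $a\in\bigcup_iG_{\{i\}}$. Hence $ms\ge(3/2)^m-1$. □

**Definition 4** A *revision* of $z\in\Gamma^*$ selects disjoint nonempty intervals of positions and replaces the factor $p$ in each by a string $q$ with $|p|/2\le|q|\le2|p|$. It is a *repair* if its result is in $K$. Revisions are *disjoint* if they select no common position. For $b\ge1$, the pattern $K$ is *$b$-stable* if every string with $b$ pairwise disjoint repairs is itself in $K$. It is *stable* if it is $b$-stable for some $b$.

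**Lemma 3** If $K$ is not stable, then $s_K(n)=2^{\Theta(n)}$. If $K$ has width at most $k$, then it is $(k+1)$-stable.

**Proof:** Suppose $z\notin K$ has $m$ disjoint repairs. Cut each selected factor $p$, and also its replacement $q$, into exactly $\min(|p|,|q|)$ chunks. The length condition makes this possible. Cut the rest of $z$ into single roles. The result is an $m$-fan, so the first claim follows from Lemma 2.

A certificate for the excluded string of an $m$-fan must meet all $m$ disjoint sets of differences. This gives the second claim. □

## 5 From Small Grammars to Subregular Languages

### 5.1 A criterion for regularity

**Definition 5** $K$ is *$N$-shortenable* if, whenever $ugv\in K$ and $|g|=N$, there is a string $g'$ with $|g'|<N$ and $ug'v\in K$. Here $N\ge1$.

The first half of the next proof follows the outline of the cancellation argument of Ehrenfeucht et al. (1981).

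**Theorem 3** If $K\subseteq\Gamma^*$ is $b$-stable and $N$-shortenable, then $K\in\mathrm{GS}$. Its number of residuals is bounded in terms of $b$, $N$ and $|\Gamma|$.

**Proof:** Fix $u$ and $u'$, and suppose $w$ is a shortest string with $uw\in K$ and $u'w\notin K$. If $|w|\ge2bN$, choose $b$ disjoint factors of $w$ of length $2N$. Shortening the first half of the $i$th factor gives a string $w_i$ with $|w_i|<|w|$ and $uw_i\in K$. By minimality, $u'w_i\in K$.

Each altered factor keeps at least half its length, so these are $b$ disjoint repairs of $u'w$. This contradicts stability. Hence residuals that agree on strings shorter than $2bN$ are equal, and $K$ is regular with the stated bound.

Now let $Z=\Gamma^+\setminus K$, and suppose $u,v,e,x$ violate the condition of Fact 4. Then $ue^jv\notin K$ and $ue^ixe^jv\in K$ for all $i,j\ge1$. Put $t=|x|+1$. In $ue^{bt}v$, replacing any one of the $b$ blocks $e^t$ by $exe^{t-1}$ is a repair. This again contradicts stability.

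So $Z$ is a finite union of languages $u_0\Gamma^*u_1\cdots\Gamma^*u_j$. For each of them, forbid $(\rtimes u_0,u_1,\dots,u_j\ltimes)$, omitting empty pieces. When $j=0$, forbid $(\rtimes u_0\ltimes)$. If $\lambda\notin K$, also forbid $(\rtimes\ltimes)$. These prohibitions define $K$. □

### 5.2 Patterns of finite width

Chunks have two possible lengths, so a certificate fixes the distances between its positions only approximately.

**Lemma 4** Let $K$ have width at most $k$, and let $z\in\Gamma^*\setminus K$. There is a set of at most $2k$ positions of $z$, called *pins*, with the following property. Suppose $z=z_0g_1z_1\cdots g_tz_t$, no $g_i$ contains a pin, and the strings $g_i'$ satisfy
$$|g_i|\ge3\,\bigl||g_i'|-|g_i|\bigr|+4.$$
Then $z_0g_1'z_1\cdots g_t'z_t\notin K$.

**Proof:** Cut $z$ into consecutive triples, and cut each triple into one chunk of length 1 and one of length 2. Cut any remainder into single roles. This string of chunks has a certificate of size at most $k$. Let the pins be the positions of $z$ that it covers.

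Each $g_i$ contains at least $(|g_i|-4)/3$ whole triples. A triple can gain or lose one role and still consist of two chunks. So the new string can be cut into the same number of chunks, with every chunk lying inside some $z_j$ unchanged and at its old index. These include all chunks of the certificate, so the new string is not in $K$. □

A long factor may contain no repetition that could be pumped. The next proof uses uniform recurrence in place of repetition, a device familiar from finiteness theorems for semigroups (de Luca and Varricchio, 1999).

**Theorem 4** For each $k\ge1$ and each $\Gamma$, there is an $N$ such that every $K\subseteq\Gamma^*$ of width at most $k$ is $N$-shortenable.

**Proof:** Call $g$ *reducible* if there is a shorter $g'$ such that $ugv\in K$ implies $ug'v\in K$, for all $u,v$ and all $K\subseteq\Gamma^*$ of width at most $k$. It suffices to show that only finitely many strings are irreducible. The irreducible strings are closed under factors. If there are infinitely many, Fact 3 gives a uniformly recurrent $\xi$ all of whose factors are irreducible. A reducible factor of $\xi$ is constructed below.

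Put $\kappa=2k$, and define
$$d_0=1,\qquad d_{i+1}=3R(\kappa d_i)+4,\qquad c=d_\kappa.$$
Let $x$ be the prefix of $\xi$ of length $c$. Since $x$ recurs, $\xi$ has a prefix $\gamma x$ with $\gamma\ne\lambda$. Note that $\gamma x$ begins with $x$. Put $\ell=3(c+|\gamma|)+4$.

The string $\gamma x$ recurs arbitrarily far out. So $\xi$ has a factor $\alpha\gamma\beta$ in which $\beta$ begins with $x$ and $|\alpha|=|\beta|=(\kappa+1)\ell$. A factor of $\alpha\beta$ of length at most $c$ lies in $\alpha x$ or in $\beta$, and is therefore a factor of $\xi$.

Let $K$ have width at most $k$, and suppose $z=u\alpha\beta v\notin K$. It remains to show that $y=u\alpha\gamma\beta v\notin K$, for then $\alpha\gamma\beta$ is reducible.

Take the pins of $z$ from Lemma 4. There are at most $\kappa$ of them, so $\alpha$ contains an interval $I$ of length $\ell$ with no pin, and $\beta$ contains such an interval $J$. If no pin lies between $I$ and $J$, apply Lemma 4 to the single factor running from the start of $I$ to the end of $J$. Its length changes by $|\gamma|$, and so $y\notin K$.

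Otherwise, consider the distances between consecutive pins lying between $I$ and $J$. There are fewer than $\kappa$ such distances. So for some $i<\kappa$, none lies in $(d_i,d_{i+1}]$. Split these pins into clusters at the distances exceeding $d_{i+1}$. Write
$$z=z_0g_1z_1\cdots z_{t-1}g_tz_t,$$
where $z_1,\dots,z_{t-1}$ run from the first pin to the last pin of each cluster, $g_1$ starts where $I$ starts, and $g_t$ ends where $J$ ends. No $g_j$ contains a pin.

Put $\rho=R(\kappa d_i)\le c$. For $0<j<t$, let $z_j$ start at position $p_j$ of $z$. It has length at most $\kappa d_i\le c$, so it is a factor of $\xi$. The $\rho$ positions of $y$ starting at $p_j$ lie inside $\alpha\gamma\beta$, because $p_j$ lies between $I$ and $J$ and $\ell\ge\rho$. By uniform recurrence, $z_j$ occurs in $y$ at a position $p_j+e_j$ with $0\le e_j\le\rho$. Also $z_0$ is a prefix of $y$, and $z_t$ is a suffix of $y$.

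Compare the gaps between these occurrences in $y$ with the gaps $g_j$ in $z$. Each inner gap has length at least $d_{i+1}=3\rho+4$ and changes by at most $\rho$. Each of the two outer gaps has length at least $\ell$ and changes by at most $\rho+|\gamma|$. In particular the occurrences remain disjoint and in order. So $y=z_0g_1'z_1\cdots g_t'z_t$ for strings $g_j'$ meeting the condition of Lemma 4, and $y\notin K$. □

### 5.3 Multiple context-free patterns

For multiple context-free patterns, stability alone implies shortenability. The reason is that stability lets one undo pumping at one site without undoing it at the others.

**Lemma 5** Let $K$ be $b$-stable and let $e\ne\lambda$.

1. If $ue^{j+1}v\in K$ and $j\ge b$, then $ue^jv\in K$.
2. If $ue^ixe^jv\in K$ for all $i,j\ge b$, then $ue^jv\in K$ for all $j\ge b$.

**Proof:** For (1), doubling any one copy of $e$ repairs $ue^jv$. For (2), first let $j$ be large. Choose $b$ disjoint blocks $e^{|x|+1}$ in $e^j$, each with at least $b$ copies of $e$ on both sides. Prefixing $x$ to any one block is a repair, so $ue^jv\in K$. Then apply (1). □

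**Theorem 5** Every stable multiple context-free language is $N$-shortenable for some $N$.

**Proof:** Let $K$ be $b$-stable, and fix a multiple context-free grammar for it. Each nonterminal derives tuples of strings of a fixed arity. A rule builds its tuple by concatenating terminals and components of its children's tuples. One may assume that every such component is used exactly once (Seki et al., 1991).

*Loops.* A *loop* is a derivation tree with one hole, where the hole and the root bear the same nonterminal. It yields a tuple $\sigma=(\sigma[1],\dots,\sigma[r])$ of strings of terminals and variables $x_1,\dots,x_r$. The variables stand for the components at the hole, and each occurs once.

The *type* of a loop consists of its nonterminal and its tuple, with every maximal nonempty terminal string replaced by a placeholder. There are finitely many types. Fix one loop of each type, and let $C\ge1$ bound their numbers of terminals. Put $D=(b+1)C$ and $M=bD$.

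Let $y=ugv\in K$ with $|g|=N$. Following Ogden (1968), mark the positions of $g$ and descend a derivation tree, always entering a child with the most marked terminals. The number of marks at a node is bounded by a fixed linear function of the number at the next node, and by a constant at the last node. So the path has arbitrarily many distinct numbers of marks if $N$ is large.

By Ramsey's theorem, one can then select arbitrarily many nodes on the path with the same nonterminal and distinct numbers of marks, such that the loops between any two of them have the same type. Let $V_0$ be the sequence of loops between consecutive selected nodes, outermost first. Each contains a marked terminal. All loops below have this type, and $\zeta$ denotes the fixed loop of this type.

*Tracks.* Let $\varphi(i)$ be the index of the component containing $x_i$. Two consecutive loops of $V_0$ compose to a loop of the same type, so $\varphi\circ\varphi=\varphi$. Call $j$ *fixed* if $\varphi(j)=j$. A component whose index is not fixed contains no variable. For fixed $j$, one has $\sigma[j]=Lx_jL'$, where the variables in $L$ and $L'$ have indices that are not fixed.

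For a second loop $\tau$, substitute $\tau[i]$ for each $x_i$ in $L$, or in $L'$. This gives a terminal string $t(\sigma,\tau)$, called a *block*. Each such function $t$ is a left or right *track*. Two properties follow because all the loops have one type.

- The length of a block has the form $|t(\sigma,\tau)|=o_t(\sigma)+\iota_t(\tau)$, where the two terms count the terminals from $\sigma$ and from $\tau$.
- Either all blocks of a track are empty or none is.

Discard the empty tracks. For a sequence $V$ of loops, let $t(V)$ concatenate the blocks of its consecutive pairs, in order for a left track and in reverse order for a right track.

When the loops of $V$ are composed, a fixed component consists of its left track, then that component of the last loop, then its right track. Every other component is that of the first loop. So if $V$ has the same first and last loops as $V_0$, substituting $V$ for $V_0$ derives
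$$c_0\,t_1(V)\,c_1\cdots t_q(V)\,c_q\in K, \tag{2}$$
where $t_1,\dots,t_q$ are the tracks and the strings $c_i$ do not depend on $V$.

*The shorter string.* Every terminal of an inner loop of $V_0$ lies in a block. Each block involves only two loops, and the number of tracks is bounded. So if $N$ is large, some track $t^*$ has at least $2M+4$ blocks containing marks. Since $g$ is a factor, $2M+2$ consecutive blocks of $t^*$ lie inside $g$. Name the loops producing them $\sigma_{-M-1},\dots,\sigma_{M+1}$.

Form $z$ from $y$ by deleting $\sigma_0$ in the track $t^*$ only. That is, replace the two blocks of $t^*$ involving $\sigma_0$ by $t^*(\sigma_{-1},\sigma_1)$. This alters only $g$, and shortens it by $|t^*(\sigma_0,\sigma_0)|>0$. It remains to show that $z\in K$.

*Repairs.* For $s\in\{D,2D,\dots,bD\}$, write $V_0=PUQ$ with $U=\sigma_{-s}\cdots\sigma_s$. Let $U'$ be $U$ without $\sigma_0$. Apply (2) to
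$$V=P\,\zeta^{j+1}\,U\,\zeta^{j+1}\,U'\,\zeta^{j+1}\,Q.$$
With $e_t=t(\zeta,\zeta)\ne\lambda$, a left track then reads
$$t(P\zeta)\;e_t^{\,j}\;t(\zeta U\zeta)\;e_t^{\,j}\;t(\zeta U'\zeta)\;e_t^{\,j}\;t(\zeta Q).$$
A right track has these pieces in reverse order.

Since $j$ is arbitrary, Lemma 5(1) shows that the string stays in $K$ when all $3q$ exponents are chosen independently, provided each is at least $b$. By Lemma 5(2), one may now remove $t^*(\zeta U\zeta)$ from $t^*$ and remove $t(\zeta U'\zeta)$ from every other track $t$. Set all remaining exponents to $b$.

The resulting string is in $K$. In it, $t^*$ reads $t^*(P\zeta^{b+1}U'\zeta^{b+1}Q)$, and every other track reads $t(P\zeta^{b+1}U\zeta^{b+1}Q)$. It therefore differs from $z$ only at the blocks $t(\sigma_{-s-1},\sigma_{-s})$ and $t(\sigma_s,\sigma_{s+1})$ of each track. Each of these has been replaced by a string longer by $(b+1)|e_t|\le D$.

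In each track, select two intervals: the blocks $t(\sigma_i,\sigma_{i+1})$ with $s-D<i\le s$, and the blocks $t(\sigma_{-i-1},\sigma_{-i})$ for the same $i$. Each interval has length at least $D$, so the replacement at most doubles it. This is a repair of $z$. The repairs for the $b$ values of $s$ are disjoint, so $z\in K$. □

### 5.4 The main theorem

**Proof of Theorem 1:** If $K\in\mathrm{GS}$, then $s_K$ is polynomially bounded by Lemma 1. By Theorem 2, $K$ has finite width, and this width is the exponent in (1).

If $K$ has finite width, then it is stable by Lemma 3 and shortenable by Theorem 4. So $K\in\mathrm{GS}$ by Theorem 3. A pattern outside GS therefore has infinite width, and (2) follows from Theorem 2.

A stable multiple context-free language is in GS by Theorems 5 and 3. Hence (3) follows from Lemma 3. □

**Corollary 1** Let $\mathcal C$ assign a class $\mathcal C(\Sigma)$ of languages to each alphabet $\Sigma$, and let $\mathcal C$ be closed under inverse nonerasing morphisms. Suppose there is a polynomial $p$ such that, for each $\Sigma$, some string extension function gives every language of $\mathcal C(\Sigma)$ a grammar of size at most $p(|\Sigma|)$. Then every $\mathcal C(\Sigma)$ is a finite set of GS languages. Conversely, each $\mathrm{GS}_k$ satisfies these hypotheses.

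**Proof:** Let $k\ge1$ bound the degree of $p$. All instances of a language $K\in\mathcal C(\Gamma)$ are in $\mathcal C$, so $s_K(n)\le p(n)$. By Theorem 2, $K$ has width at most $k$. Lemma 3 and Theorems 3 and 4 show that $K\in\mathrm{GS}$, with a number of residuals bounded in terms of $k$ and $|\Gamma|$. Only finitely many languages over $\Gamma$ meet such a bound. The converse is Lemma 1. □

## 6 Examples

Throughout this section, as in Definition 2, the learner is not told the labeling.

**Example 1** (Local and long-distance prohibitions) Let $K$ forbid $a_1\cdots a_k$ as a factor or as a subsequence, where $k\ge2$ and the roles $a_i$ are distinct. The string $a_1\cdots a_k$, cut into single roles, has no certificate of size less than $k$. So $s_K(n)=\Theta(n^k)$. The usual SL and SP learners are optimal up to a constant factor, even for instances of this one constraint.

**Example 2** (Stress) Let $K=0^*10^*$, which requires exactly one primary stress. The string $0^m$ has $m$ disjoint repairs, so $s_K(n)=2^{\Theta(n)}$. Yet each instance is given by one linear equation in the $n$ symbol counts. Hyperplane learners (Clark et al., 2006) can therefore use exponentially fewer features than any string extension learner.

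**Example 3** (Blocking) Over $\{a,b,c\}$, let $K$ forbid all factors in $ac^*a$. Changing any $c$ to $b$ repairs $ac^ma$, so $s_K(n)=2^{\Theta(n)}$. This pattern is Tier-based Strictly 2-Local, a class that has efficient learners of another kind (Jardine and Heinz, 2016).

**Example 4** (Morphology and syntax) Copying, nested brackets and $\{a^ib^jc^id^j\}$ are multiple context-free and not regular. Each has grammar size $2^{\Theta(n)}$.

The proofs of Theorem 2 and Lemma 2 apply to any finite set of chunks. This shows how the result depends on the closure assumption.

**Example 5** (Symbols with exactly one role) If all chunks have length 1, the copy language $\{ww: w\in\{a,b\}^*\}$ has width 2 and grammar size $\Theta(n^2)$. So closure under inverse length-preserving morphisms alone does not force regularity.

**Example 6** (Transparent symbols) If $\lambda$ is also a chunk, then every pattern either is SP and has polynomial grammar size, or has grammar size $2^{\Theta(n)}$. Indeed, if $uav\in K$ and $uv\notin K$ for some role $a$, then placing $m$ empty chunks between $u$ and $v$ gives an $m$-fan. Otherwise $K$ is closed under subsequences. It then has finitely many minimal forbidden subsequences (Higman, 1952), say of length at most $k$, and all its instances are Strictly $k$-Piecewise.

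## 7 Conclusion and open questions

For families closed under inverse nonerasing morphisms, polynomial-size string extension grammars reach exactly the generalized subsequence languages. Whenever any feature function gives all instances of a pattern small grammars, so does one of the functions $gs_k$. Small grammars together with this closure property thus give one answer to Heinz's question about what guarantees regularity.

The lower bounds also apply to probabilistic models in which each string uses a finite set of parameters and has positive probability exactly when all of them are nonzero. Unsmoothed $k$-gram models are of this kind. To have every instance of $K$ as a support, such a model needs at least $s_K(n)$ nonzero parameters for some instance.

Three questions remain open.

1. Outside the multiple context-free languages, Theorem 1 gives only a superpolynomial bound. Does some pattern have intermediate grammar size?
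2. Theorem 4 uses compactness and gives no explicit bound. How long can the shortest defining prohibitions be, in terms of the width and the number of roles?
3. Is there a corresponding theorem for trees, where syntactic dependencies that are unbounded in the string can become local?
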